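# A Short Convergence Proof for Parallel Optimization of Non-Convex Stochastic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, possibly non-convex expected cost over a product of compact convex sets. Omidvar, Liu, Lau, Tsang and Pakravan introduced a parallel method for this problem, in which every agent takes projected steps along a running average of sample gradients. Their analysis rests on seven lemmas and an external theorem on almost sure gradient tracking.

We give a short, self-contained proof of all three of their convergence theorems. One telescoping inequality shows that a certain nonnegative series has finite mean. Whenever this series is finite, each theorem follows in a few deterministic lines. No tracking theorem, martingale convergence theorem or excursion argument is used.

The proof also shows that every limit point is stationary almost surely, where the original theorem provides one such point. It needs no uniform bound on the sample gradients, and it covers strict local minima that are not isolated among the stationary points.

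## I. Introduction

Many design problems in communications, signal processing and machine learning ask for the minimum of an average cost. The average may be an expectation under an unknown distribution, or a sum over a dataset too large to scan at every step. In both cases only sample gradients are available. Often the variables are also constrained and divided among agents who must update them simultaneously.

Omidvar *et al.* [1] proposed a method for this setting and stated its convergence in three theorems. First, some subsequence of the iterates tends to a stationary point. Second, for convex problems the objective values tend to the optimum. Third, if a strict local minimum is a limit point, then it is the limit of the whole sequence.

The difficulty is that the search direction is biased, so a step need not decrease the objective even on average. Three lines of earlier work bear on this.

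### A. Gradient Tracking Arguments

A classical approach first proves that the averaged direction approaches the true gradient almost surely, using a lemma of Ruszczyński [2]. The method is then treated as a deterministic one with vanishing errors. This is the route of [1]. Gradient averaging also underlies the parallel method of Yang *et al.* [3], which averages the iterates as well.

In this paper we never show that the errors vanish. We show that their squares are summable when weighted by the step sizes. This needs only second moments, and it gives the convergence of the objective values directly.

### B. Lyapunov Function Arguments

A second approach adds an error term to the objective and studies the sum, as Ghadimi, Ruszczyński and Wang [4] do. The work closest to ours is that of Gao, Rodomanov and Stich [5]. They analyze the same kind of recursion using the objective plus a multiple of the squared gradient error, and they point to [6], [7] for related error recursions. They tie the averaging weights to the step sizes and bound the expected stationarity measure at a randomly chosen iterate.

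Our Lemma 2 is a variant of [5, Lemmas 5 and 8], and its Lyapunov function is not our idea. We prove the lemma in full, in a form that admits all the step sizes of [1].

### C. Almost Sure Convergence Arguments

Statements about a single run are usually obtained from martingale convergence, often through the Robbins–Siegmund theorem [8]. To pass from one stationary limit point to all of them, one then rules out repeated excursions of a stationarity measure between two levels [9], [10]. Li and Milzarek [11] turn this scheme into a general theorem and apply it to proximal stochastic gradient descent.

Both tools can be dispensed with here. Averaging makes the *speed* of the iterates square summable against the step sizes. We can therefore use a discrete form of the calculus fact that $u,u'\in L^2(0,\infty)$ implies $u(t)\to0$, which holds because $(u^2)'$ is integrable.

### D. Contributions of This Paper

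- **An elementary proof of the three theorems of [1]:** The probability used is the vanishing of one cross term and the fact that a random variable with finite mean is almost surely finite.

- **A stronger conclusion from the same argument:** Almost surely, all limit points are stationary. The two step-size sequences may be of the same order.

- **A clarification of the hypotheses:** We remove two extra properties used in the proofs of [1], namely uniformly bounded sample gradients and isolation of the local minimum among stationary points. We also show that the variance bound of [1] has to be understood as uniform over the iterations.

Section II sets up the problem. Section III recalls the algorithm, states the theorems and compares the proofs. Section IV gives the example concerning the variance, and Section V concludes. The complete convergence proof is in the Appendix.

## II. Problem Formulation

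There are $I$ agents, and agent $l$ chooses a vector $x_l$ in a subset $\mathcal X_l$ of a Euclidean space. With $x=(x_l)_{l=1}^I$ and $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_I$, their common problem is

$$
\min_{x\in\mathcal X}\;F(x)\triangleq\mathbb E_\zeta[f(x,\zeta)]. \tag{1}
$$

**Assumption 1** (Problem structure).

a) Each $\mathcal X_l$ is nonempty, compact and convex.

b) Each sample cost $f(\cdot,\zeta)$ is differentiable on $\mathcal X$.

c) The gradient $\nabla F$ is Lipschitz on $\mathcal X$ with constant $L>0$.

Write $F^*=\min_{\mathcal X}F$, $D=\operatorname{diam}\mathcal X$ and $M=\max_{\mathcal X}\|\nabla F\|$. A point $x\in\mathcal X$ is *stationary* if $\langle\nabla F(x),y-x\rangle\ge0$ for all $y\in\mathcal X$. Equivalently, it is a zero of the Frank–Wolfe gap

$$
g(x)\triangleq\max_{y\in\mathcal X}\,\langle\nabla F(x),x-y\rangle\;\ge0. \tag{2}
$$

Each function under the maximum is Lipschitz in $x$ with constant $\Lambda\triangleq M+LD$, and hence so is $g$.

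## III. The Parallel Stochastic Optimization Algorithm

### A. Algorithm Description

**Algorithm 1** (Omidvar *et al.* [1]). Start from $x^0\in\mathcal X$ and $h^0=0$. For $k=1,2,\dots$:

1. Draw a batch $\zeta_1^k,\dots,\zeta_B^k$ and put $f^k=\frac1B\sum_{b=1}^B f(\cdot,\zeta_b^k)$.
2. In parallel, each agent $l$ computes

$$
h_l^k=(1-\omega_k)h_l^{k-1}+\omega_k\nabla_l f^k(x^{k-1}), \tag{3}
$$

$$
x_l^k=\operatorname*{arg\,min}_{x_l\in\mathcal X_l}\Big\{\frac{\|x_l-x_l^{k-1}\|^2}{2\alpha_k}+\langle h_l^k,x_l-x_l^{k-1}\rangle\Big\}. \tag{4}
$$

Adding the first-order optimality conditions of (4) over the agents gives

$$
\Big\langle h^k+\frac{x^k-x^{k-1}}{\alpha_k},\;x^k-y\Big\rangle\le0\qquad\text{for all }y\in\mathcal X. \tag{5}
$$

The division into agents plays no further role.

### B. Convergence Analysis of the Method

Let $\mathcal F_k$ be the $\sigma$-field generated by $x^0$ and the first $k$ batches. The noise at iteration $k$ is

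$$
\xi^k\triangleq\nabla f^k(x^{k-1})-\nabla F(x^{k-1}).
$$

**Assumption 2** (Unbiased noise of bounded variance). There is a constant $\sigma$ such that, for every $k\ge1$,

a) $\mathbb E[\xi^k\mid\mathcal F_{k-1}]=0$;

b) $\mathbb E\|\xi^k\|^2\le\sigma^2$.

These conditions hold for a batch whenever they hold for each of its samples. They are Assumption 2 of [1], indexed to agree with (3). That assumption is named and described in [1] as bounded variance, although its display reads only "$<\infty$". The proof in [1] uses a common bound on all sample gradients, which implies (b). Section IV shows that finiteness alone would make the results false. Remark 1 in the Appendix allows the bound to depend on the run.

**Assumption 3** (Step sizes). The sequences $\{\alpha_k\}$ and $\{\omega_k\}$ are positive and deterministic, and

a) $\sum_k\alpha_k=\infty$ and $\sum_k\omega_k^2<\infty$;

b) $9L\alpha_k\le\omega_k$ for all sufficiently large $k$.

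The conditions of [1] include (a) and $\alpha_k/\omega_k\to0$, so they imply Assumption 3.

The first theorem concerns an arbitrary smooth objective. Its last sentence is Theorem 1 of [1].

**Theorem 1.** *Under Assumptions 1–3, almost surely $g(x^k)\to0$, and every limit point of $\{x^k\}$ is stationary for (1). In particular, almost surely some subsequence converges to a stationary point.*

The next two statements are Theorems 2 and 3 of [1].

**Theorem 2 (Convex case).** *Let Assumptions 1–3 hold and let $F$ be convex. Then almost surely $F(x^k)\to F^*$, and every limit point of $\{x^k\}$ solves (1).*

**Theorem 3 (Non-convex case).** *Under Assumptions 1–3, the following holds almost surely. If a subsequence of $\{x^k\}$ converges to a strict local minimizer $x^*$ of $F$ on $\mathcal X$, then $x^k\to x^*$.*

The minimizer in Theorem 3 may depend on the run.

### C. Comparison with the Existing Proofs

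The table shows what replaces each part of the original argument.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Control of the noise | Lemmas 1–4 and the tracking lemma of [2] | One telescoping inequality |
| Stationarity | Lemma 5, giving one limit point | Inequality (12), giving all limit points |
| Convex case | Lemma 6 and a trapping argument | $F-F^*\le g$ |
| Strict local minimum | Lemma 7 and a trapping argument in two cases | Values converge and steps vanish |

The proof of Theorem 3 in [1] also takes a ball around $x^*$ that contains no other stationary point. Such a ball need not exist. On $[-1,1]$, the function $F(x)=x^4(2+\sin(1/x))$ with $F(0)=0$ has a Lipschitz derivative and a strict minimum at $0$. Yet $F'(1/(n\pi))$ alternates in sign for large $n$, so stationary points accumulate at $0$. Our proof uses only the strictness of the minimum.

We know of no other published proof of these three theorems for Algorithm 1. The natural way to assemble one from later work is to adapt the Lyapunov estimate of [5] and apply the Robbins–Siegmund theorem. An excursion argument as in [9]–[11] would then be added to reach all limit points. Our proof keeps only the first ingredient. The other two are replaced by the convergence of bounded monotone sequences.

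## IV. An Example Concerning the Variance Assumption

This section is not used in the convergence proof. It shows that Theorems 1 and 2 of [1] fail if the variance is merely finite at each iteration, even with independent identically distributed samples.

Let $I=B=1$ and $\mathcal X=[0,1]$, and let $\zeta$ be uniform on $(0,1]$. Take a smooth nondecreasing function $\psi$ that vanishes on $(-\infty,1]$ and is constant on $[2,\infty)$. Scale it so that

$$
\int_1^\infty\frac{\psi(u)}{u^2}\,du=\int_1^\infty\frac{\psi'(u)}{u}\,du=1,
$$

where the first equality is integration by parts. Put $f(x,\zeta)=x^2/2-\psi(x/\zeta)$.

The substitution $u=x/\zeta$ gives $F(x)=x^2/2-x$, whose only stationary point in $\mathcal X$ is $1$. For $x>0$ it also gives $\mathbb E[\partial_xf(x,\zeta)]=x-1=F'(x)$. Moreover,

$$
x-\frac{2\max\psi'}{x}\le\partial_xf(x,\zeta)\le x,
$$

with equality on the right when $\zeta\ge x$. So at every $x>0$ the sample gradient is unbiased and has finite variance.

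Run Algorithm 1 with $x^0=1/2$, $\omega_k=k^{-2/3}$ and $\alpha_k=k^{-3/4}/4$. These sequences meet all the conditions of [1], and $4\alpha_k\le\omega_k$. We claim that $x^k>0$ and $h^k\le2x^k$ for all $k$. This is clear for $k=0$. If it holds at $k-1$, then $h^k\le(2-\omega_k)x^{k-1}$, and therefore

$$
x^k\ge(1-2\alpha_k)x^{k-1}>0,\qquad 2x^k\ge(2-\omega_k)x^{k-1}\ge h^k.
$$

Hence the noise has conditional mean zero and finite conditional variance at every iteration.

Let $(\bar x^k,\bar h^k)$ be the deterministic run in which the sample gradient at $x$ is always $x$. Since $\bar h^1=\bar x^0$, induction gives $\bar h^k\ge\bar x^{k-1}$ and $\bar x^k\le(1-\alpha_k)\bar x^{k-1}$. Thus $\bar x^k\le\frac12\exp(-\sum_{j\le k}\alpha_j)$, which is summable in $k$. The event that $\zeta^k\ge\bar x^{k-1}$ for all $k$ therefore has probability

$$
\prod_{k\ge1}(1-\bar x^{k-1})>0.
$$

On this event $x^k=\bar x^k\to0$, and $0$ is neither stationary nor optimal.

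## V. Conclusion

The convergence theory of the parallel method of [1] follows from the finiteness of one series, which measures the gradient errors and the speed of the iterates. A Lyapunov estimate of known type bounds its mean. Once the series is finite, both the objective and the squared stationarity gap are nonincreasing up to summable terms. This yields the three original theorems and the stationarity of every limit point.

## References

[1] N. Omidvar, A. Liu, V. Lau, D. H. K. Tsang and M. R. Pakravan, "Parallel stochastic optimization framework for large-scale non-convex stochastic problems," arXiv:1910.09901, 2019.

[2] A. Ruszczyński, "Feasible direction methods for stochastic programming problems," *Math. Program.*, vol. 19, pp. 220–229, 1980.

[3] Y. Yang, G. Scutari, D. P. Palomar and M. Pesavento, "A parallel stochastic approximation method for nonconvex multi-agent optimization problems," arXiv:1410.5076, 2014.

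[4] S. Ghadimi, A. Ruszczyński and M. Wang, "A single time-scale stochastic approximation method for nested stochastic optimization," *SIAM J. Optim.*, vol. 30, 2020; arXiv:1812.01094.

[5] Y. Gao, A. Rodomanov and S. U. Stich, "Non-convex stochastic composite optimization with Polyak momentum," in *Proc. ICML*, 2024; arXiv:2403.02967 (lemma numbers refer to the version of December 2024).

[6] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," in *Proc. ICML*, 2020.

[7] I. Fatkhullin, A. Tyurin and P. Richtárik, "Momentum provably improves error feedback!," in *Proc. NeurIPS*, 2023.

[8] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[9] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, pp. 627–642, 2000.

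[10] F. Orabona, "Almost sure convergence of SGD on smooth non-convex functions," blog post, parameterfree.com, 2020.

[11] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," in *Proc. NeurIPS*, 2022; arXiv:2206.03907.

[12] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed. Academic Press, 1966.

## Appendix: Convergence of the Algorithm

By Assumption 3, we can fix $K\ge1$ such that $9L\alpha_k\le\omega_k\le1$ for all $k\ge K$. Define the speed of the iterates, and the gradient errors before and after the move, by

$$
v_k=\frac{\|x^k-x^{k-1}\|}{\alpha_k},\qquad e_k=\|h^k-\nabla F(x^{k-1})\|,\qquad\delta_k=\|h^k-\nabla F(x^k)\|.
$$

Since $\nabla F$ is Lipschitz,

$$
\delta_k\le e_k+L\alpha_kv_k. \tag{6}
$$

Two lemmas precede the proofs of the theorems. The first collects two standard estimates for a projected step.

**Lemma 1.** *For every $k\ge K$,*

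$$
F(x^k)-F(x^{k-1})\le\alpha_ke_kv_k-\alpha_k\Big(1-\frac{L\alpha_k}{2}\Big)v_k^2, \tag{7}
$$

$$
g(x^k)\le D(e_k+2v_k). \tag{8}
$$

*Proof.* Taking $y=x^{k-1}$ in (5) gives $\langle h^k,x^k-x^{k-1}\rangle\le-\alpha_kv_k^2$. Hence

$$
\langle\nabla F(x^{k-1}),x^k-x^{k-1}\rangle\le\alpha_ke_kv_k-\alpha_kv_k^2.
$$

Inserting this into the smoothness bound $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ proves (7).

For any $y\in\mathcal X$, (5) gives $\langle h^k,x^k-y\rangle\le Dv_k$, and so $\langle\nabla F(x^k),x^k-y\rangle\le D(\delta_k+v_k)$. Now (8) follows from (6) and $L\alpha_k\le1$. ∎

**Lemma 2.** *The series $S\triangleq\sum_{k\ge K}\alpha_k(e_k^2+v_k^2)$ has finite mean. In particular, $S<\infty$ almost surely.*

*Proof.* By (3),

$$
h^k-\nabla F(x^{k-1})=(1-\omega_k)\big(h^{k-1}-\nabla F(x^{k-1})\big)+\omega_k\xi^k.
$$

Since $\delta_0\le M$ and $\delta_k\le e_k+LD$, induction shows that all $e_k$ and $\delta_k$ are square integrable. The first term on the right is $\mathcal F_{k-1}$-measurable. On squaring, the cross term therefore has mean zero, and

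$$
\mathbb E e_k^2\le(1-\omega_k)^2\,\mathbb E\delta_{k-1}^2+\sigma^2\omega_k^2. \tag{9}
$$

Put $V_k=F(x^k)-F^*+\delta_k^2/(2L)\ge0$. For $k\ge K$, (6) and (7) give

$$
V_k\le F(x^{k-1})-F^*+\frac{e_k^2}{2L}+\alpha_k\big[2e_kv_k-(1-L\alpha_k)v_k^2\big].
$$

The bracket is at most $4e_k^2-v_k^2/2$, because $2e_kv_k\le4e_k^2+v_k^2/4$ and $L\alpha_k\le1/4$. Using $9L\alpha_k\le\omega_k$, we obtain

$$
V_k+\frac{\alpha_k}{2}(e_k^2+v_k^2)\le F(x^{k-1})-F^*+\frac{1+\omega_k}{2L}\,e_k^2. \tag{10}
$$

Take expectations and apply (9). Since $(1+\omega_k)(1-\omega_k)^2\le1$ and $1+\omega_k\le2$,

$$
\mathbb EV_k+\frac{\alpha_k}{2}\,\mathbb E(e_k^2+v_k^2)\le\mathbb EV_{k-1}+\frac{\sigma^2}{L}\,\omega_k^2. \tag{11}
$$

Summing over $k\ge K$ yields $\mathbb ES\le2\,\mathbb EV_{K-1}+\frac{2\sigma^2}{L}\sum_k\omega_k^2<\infty$. ∎

From now on we fix a run with $S<\infty$, and the reasoning is deterministic. We use the following familiar fact twice.

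> $(\ast)$ If $\{u_k\}$ is bounded below and $u_k-u_{k-1}\le c_k$ for $k\ge K$, where $c_k\ge0$ and $\sum_k c_k<\infty$, then $\{u_k\}$ converges.

Indeed, $u_k+\sum_{j>k}c_j$ is eventually nonincreasing and is bounded below.

### A. Proof of Theorem 1

Write $g_k=g(x^k)$. By (8), $\sum_{k\ge K}\alpha_kg_k^2\le5D^2S<\infty$. As $\sum_k\alpha_k=\infty$, this forces $\liminf_k g_k=0$. Since $g$ is nonnegative and $\Lambda$-Lipschitz,

$$
g_k^2-g_{k-1}^2\le2g_k(g_k-g_{k-1})\le2\Lambda\alpha_kg_kv_k\le\Lambda\alpha_k(g_k^2+v_k^2). \tag{12}
$$

The right-hand side is summable, so $g_k^2$ converges by $(\ast)$. Hence $g_k\to0$. By continuity, $g$ vanishes at every limit point of $\{x^k\}$. At least one limit point exists because $\mathcal X$ is compact. ∎

### B. Proof of Theorem 2 (Convex case)

Let $x^*$ minimize $F$ on $\mathcal X$. By convexity and Theorem 1,

$$
0\le F(x^k)-F^*\le\langle\nabla F(x^k),x^k-x^*\rangle\le g(x^k)\to0.
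$$

By continuity of $F$, every limit point has value $F^*$. ∎

### C. Proof of Theorem 3 (Non-convex case)

By (7), $F(x^k)-F(x^{k-1})\le\alpha_ke_kv_k\le\alpha_k(e_k^2+v_k^2)$ for $k\ge K$. So $F(x^k)$ converges by $(\ast)$. Since $x^*$ is a limit point, every limit point has value $F(x^*)$. Also, $\|x^k-x^{k-1}\|^2=\alpha_k\cdot\alpha_kv_k^2\to0$, because $\{\alpha_k\}$ is bounded and $S<\infty$.

We finish with the classical argument for sequences with vanishing steps (cf. [12]). Take any $r>0$ so small that $F(x)>F(x^*)$ whenever $x\in\mathcal X$ and $0<\|x-x^*\|\le2r$. The compact shell

$$
\{x\in\mathcal X:\ r\le\|x-x^*\|\le2r\}
$$

contains no limit point. Thus, from some index on, no iterate lies in the shell and every step is shorter than $r$.

Beyond that index, $\|x^{k-1}-x^*\|<r$ implies $\|x^k-x^*\|<2r$, and hence $\|x^k-x^*\|<r$. The convergent subsequence supplies an iterate beyond that index at distance less than $r$ from $x^*$, so the same holds for all later iterates. As $r$ can be arbitrarily small, $x^k\to x^*$. ∎

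**Remark 1.** The theorems remain true if Assumption 2(b) is replaced by $\sup_k s_k<\infty$ almost surely, where $s_k=\mathbb E[\|\xi^k\|^2\mid\mathcal F_{k-1}]$. For a positive integer $m$, run the recursion with the exact gradient plus the noise $\xi^k\mathbf 1\{s_k\le m\}$. This noise is adapted to $\{\mathcal F_k\}$ and satisfies Assumption 2 with $\sigma^2=m$, which is all the proofs use. The modified run equals the original one on the event $\{\sup_k s_k\le m\}$, and the union of these events over $m$ has probability one.
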